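\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Solo}{\mathrm{Solo}}
\newcommand{\Dup}{\mathrm{Dup}}
\newcommand{\E}{\mathbb{E}}

\title{Duplexia from Data Movement:\\
Proofs of Useful Work for Committed Memory-Bound Computations in the Random Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof of useful work (PoUW) has two overheads. The first, $\alpha$, compares the cost of working while mining to that of only working. The second, $\gamma$, compares it to the cheapest way of only mining. Pass showed that a PoUW economy improves on Bitcoin's only if $\Delta=1/\alpha+1/\gamma-1$ is positive. Bounding $\gamma$ requires a lower bound against all mining strategies, and for the leading construction, which handles matrix multiplication, this bound is a conjecture.

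We prove such a bound in the random oracle model, with no other hardness assumption and no secrets, in a cost model that charges for memory traffic, hashing and cache space. A single compiler turns the memory traffic of a program into mining, provided the traffic is committed to before a public seed is drawn. Proofs are verified by re-execution.

Consider any \emph{memory-bound} program: it has a small cache, its cost is dominated by transfers, and it reuses data only at long intervals. If it reads far more than it writes, as when inference repeatedly streams a model's weights, then $\alpha$ and $\gamma$ can both be made arbitrarily close to $1$. If hashing is sufficiently cheap, then for any mix of reads and writes we get $\gamma=1$, $\alpha\le 2$ and $\Delta\ge 1/2$, up to an arbitrarily small error. Some restriction such as commitment is necessary, because no scheme has $\Delta>0$ on the job of running its own best miner. The results are asymptotic, and the constants are large.
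\end{abstract}

\section{Introduction}

A proof of work certifies that someone has paid for a computation. Already in the paper that introduced the notion, Dwork and Naor \cite{DN} asked whether that computation could also be good for something else. A \emph{proof of useful work} (PoUW) is meant to achieve this: a miner runs a job that a customer wants, and the same expense earns lottery tickets for the next block.

Pass \cite{Pass} determined what such a scheme must deliver in order to matter economically. Suppose a dollar spent on ``duplex'' work, which does both things at once, yields $1/\alpha$ of the output of a dollar spent on the job alone, and $1/\gamma$ of the tickets of a dollar spent on mining alone. Put
\[
\Delta:=\frac1\alpha+\frac1\gamma-1 .
\]
Dividing the dollar between the job and a hash puzzle already gives $\Delta=0$. When $\Delta<0$ nobody does duplex work, a world Pass calls \emph{Bitconia}. When $\Delta>0$ and block rewards are large enough, all useful work is duplex and the rewards reduce its price. This is \emph{Duplexia}.

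\paragraph{Does Duplexia exist?}
Pass takes $\alpha$ and $\gamma$ as given. One can bound $\alpha$ by exhibiting an algorithm. A bound on $\gamma$, however, is a lower bound on the cost of every mining strategy, including those that choose trivial jobs, share work between jobs, or use algorithms not yet discovered. The bound must also be sharp, since losing a factor of two in both overheads turns a perfect scheme into a worthless one. The construction that motivates Pass's model, due to Komargodski and Weinstein \cite{KW}, handles matrix multiplication and conjectures the required bound. Its authors ask which other tasks have a PoUW of overhead $1+o(1)$, and whether the assumption can be improved.

\paragraph{The results in brief.}
We certify the \emph{data movement} of a job in place of its arithmetic. We give one compiler, a memory controller that works with any program, and prove that no miner can obtain its tickets below their face value. For memory-bound jobs that mostly read, this gives $\alpha,\gamma\to1$. With sufficiently cheap hashing it gives $\gamma\to1$ and $\Delta\ge1/2-o(1)$ for all memory-bound jobs. The proof is in the random oracle model and the cost model described next, for jobs committed in advance.

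\subsection{Modeling the Cost of Work}

A machine pays for three things: $1$ for each bit moved between its cache and its memory, $\mu$ for each hash query, and a rent $\rho$ for each bit held in cache for one round. A miner may use as much cache and parallelism as it will pay for. Its storage in memory and its local computation are free. The price $\mu$ does not grow with the block length $b$, so hashing a block costs much less than moving it, as in the literature on bandwidth-hard functions \cite{RD,BRZ}.

These prices define a break-even interval $K=2/\rho$, in the spirit of the five-minute rule \cite{GP}. Holding a block in cache for $K$ rounds costs as much as writing it out and reading it back. We call a job \emph{memory-bound} if its cache is small compared with $K$ blocks, nearly all of its cost is transfers, and nearly all of the transfers concern data reused at intervals of at least $K$ requests. The motivating example is small-batch inference with a large model, where the weights are streamed once for each token.

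A job's sequence of memory requests must be fixed before a public random seed is drawn. For inference this means registering the weights and the order in which they are scanned. Prompts may arrive later, and they never enter the proof.

\subsection{The Main Theorem}

Let $w$ be the fraction of a job's transfers that are writes. For a memory-bound job, $w$ is at most about $1/2$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main} and Corollary~\ref{cor:overheads}]
In the model above there is a PoUW compiler for committed jobs with the following guarantees, each up to an arbitrarily small error.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Job} & \textbf{Price of hashing} & $\alpha$ & $\gamma$ & $\Delta$\\ \hline
Memory-bound, $w$ small enough & any fixed $\mu$ & $1$ & $1$ & $1$\\ \hline
Memory-bound, any $w$ & $\mu$ small enough & $\le1+2w$ & $1$ & $\ge1/2$\\ \hline
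\end{tabular}
\end{center}
\end{theorem}

The compiler treats the program as a black box, so it can be applied to the best algorithm for the task. The bound $\gamma=1$ says that an honest worker serving a real customer is already an optimal miner.

Combined with Pass's equilibrium theorem, the first row gives pure Duplexia at any fixed level of token adoption. A majority attack then costs half the block reward, as in Bitcoin, while the computation that produces nothing costs an arbitrarily small fraction of the reward (Corollary~\ref{cor:eq}).

\paragraph{The idea.}
The controller stores every block under a public code that is cheap to decode and expensive to encode. It feeds each codeword that it transfers into a hash chain, whose values are the tickets. A miner who knows the data, even if it is all zeros, must still produce the codeword at each access. It can fetch the codeword, keep it in cache, or encode again, and we arrange that fetching is cheapest. The honest worker had to fetch the block anyway, so one transfer pays for both activities.

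There are two difficulties. First, a miner may keep arbitrary functions of many codewords from many sessions, and we must charge it for reads, writes and encodings without losing a constant factor. Second, for jobs that write often, encoding must cost only about two transfers, yet no hint noticeably shorter than the codeword may make it noticeably cheaper. We build such a code from a plain random oracle.

\subsection{Conclusions and Discussion}

\paragraph{Junk jobs.}
Nothing forces a miner to run a job that anyone wants. Basu \cite{Basu} reports that miners on the deployed matrix-multiplication chain use random inputs, and points to the hash rate lost by serving inference as one reason. When $\gamma$ is close to $1$, junk has almost no cost advantage, so a small payment from a customer suffices to displace it.

\paragraph{Why commit?}
A fully general compiler could be applied to mining itself, and would then produce two lots of tickets for one expense. Proposition~\ref{prop:self} shows that this forces $\Delta\le0$ on such a job. Commitment before the seed excludes these jobs.

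\paragraph{What is not proved.}
We do not recycle arithmetic, and we do not settle the conjecture of \cite{KW}. Our constants are far from practical. A winning ticket is verified by re-executing its session, so the committed job must be public. Like Pass, we study the puzzle and leave the consensus protocol abstract. Finally, we do not know whether $\alpha\to1$ is possible for jobs that write as often as they read.

\subsection{Related Work}

\paragraph{Proofs of useful work.}
Ball, Rosen, Sabin and Vasudevan \cite{BRSV} base proofs of work on fine-grained conjectures, with overheads too large to give $\Delta>0$. Ofelimos \cite{FKPR} assumes moderate hardness of a local search procedure. Wong, Ciampi and Sarkar \cite{WCS} mine with perturbed inference, relying on a computational independence property of the model. The scheme of \cite{KW} is practical, certifies arithmetic, and allows inputs chosen after the seed. Ours has none of these features, but it applies to general programs and its security is proved.

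\paragraph{Memory-bound puzzles.}
Dwork, Goldberg and Naor \cite{DGN} and Dwork, Naor and Wee \cite{DNW} prove lower bounds on cache misses for purpose-built puzzles. Ren and Devadas \cite{RD} and Blocki, Ren and Zhou \cite{BRZ} price transfers against hashes. Charging for state in every round follows Alwen and Serbinenko \cite{AS}. Our method of cutting an execution into windows and replaying them from hints comes from this line of work. The puzzles studied there do no useful computation.

\paragraph{Incompressible encodings.}
Public encodings that make storing cheaper than recomputing are central to proofs of replication and of space-time \cite{PIE,Fisch,Pietrzak,MO}. They certify that data is being kept. We use the same principle to certify the traffic of a running program. Accounting for memory and link capacity is also studied in AI verification \cite{RA}.

\section{Model and Definitions}

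\subsection{Machines and Prices}

Let $\lambda$ be the security parameter and $b$ the block length. The random oracle $H$ takes queries of $O(b)$ bits and returns $b$ bits, which we truncate as needed.

A machine has a \emph{cache}, which is a string of any length, and a \emph{memory} of $2^\lambda$ bits. In each round it chooses, as a function of its cache and the round number, a batch of reads, writes and oracle queries. Its next cache is an arbitrary function of the same data and the answers. Writes take effect at the end of the round. The prices are:
\begin{itemize}
\item $\ell+2\lambda$ for reading or writing $\ell$ consecutive bits, where $2\lambda$ pays for the address and length;
\item $\mu>0$ for a query;
\item $\rho>0$ for each bit in the cache at the start of a round.
\end{itemize}
We assume that $K:=2/\rho$ is an integer.

\subsection{Jobs}

A \emph{job} is a program that issues requests $\mathsf{write}(a,x)$ and $\mathsf{read}(a)$ for $b$-bit blocks, and reads only addresses it has written. The sequence of requests, including the written values, is its \emph{trace}. We require the trace to be fixed and shorter than $2^\lambda$. The job may take other inputs as it runs if they do not affect the trace.

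Suppose there are $n_w$ writes and $n_r$ reads, and put $n=n_w+n_r$ and $w=n_w/n$. Let $C$ be all the other costs of the job: its own rent, any traffic outside the trace, and any charge for its arithmetic. Its stand-alone cost satisfies $\Solo\ge C+bn$. Our controller's bookkeeping is treated as part of the price of its queries and transfers.

Each write creates a \emph{record}, and a read accesses the latest record at its address. The \emph{gap} of a read is its distance in the trace from the previous request on the same record. The \emph{lifetime} of a record is the sum of the gaps of its reads.

\begin{definition}[Certified traffic]
The certified traffic of a trace is
\[
F:=\sum_{\text{reads}}\min\Bigl\{1,\frac{\text{gap}}K\Bigr\}+\sum_{\text{records}}\min\Bigl\{1,\frac{\text{lifetime}}K\Bigr\}\;\le\;n .
\]
\end{definition}

\subsection{Miners and Overheads}

Put $T=2^{\lambda/4}$. A \emph{miner} acts in two stages.
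\begin{enumerate}
\item It makes up to $T$ free queries. It then fixes its program, its initial memory, and a public \emph{catalog} that assigns a trace to every \emph{session name} $s\in\{0,1\}^\lambda$.
\item A uniform seed $\sigma\in\{0,1\}^\lambda$ is published. The miner runs at the prices above, with $\sigma$ and the catalog available for free. Its number of rounds, number of operations and cache length are each less than $T$.
\end{enumerate}
In a blockchain, $s$ would consist of the index of a registered job and a digest of the proposed block. The miner may choose and interleave sessions as it likes in the second stage.

A scheme awards weighted \emph{tickets}. Let $\eta^*$ be the supremum of expected weight divided by expected cost, over miners with expected cost at least $1$.

\begin{definition}[Overheads]
Suppose that running a job under the scheme has expected cost $\Dup$ and yields weight $U$. Then
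\[
\alpha:=\frac{\Dup}{\Solo},\qquad \gamma:=\frac{\eta^*\,\Dup}{U}.
\]
\end{definition}
When the job is the cheapest way to produce its output, these are the overheads of \cite{Pass}.

\subsection{A Product Lemma}

We use a standard direct product argument for decision trees (compare \cite{NRS}). In a \emph{guessing game}, a player makes a bounded number of queries to a random oracle and then announces a guess. The payoff is nonnegative and depends on the oracle, the guess, and the number of queries made before the guess. Not guessing pays $0$. The \emph{value} of the game is the largest expected payoff.

\begin{lemma}\label{lem:product}
Suppose a player interleaves several games with independent oracles, and may keep querying an oracle after guessing. The expected product of the payoffs is at most the product of the values.
\end{lemma}

\begin{proof}
Let $V_i$ be the best conditional expected payoff in game $i$, given the moves and answers so far in that game. Given the whole history, the oracles are still independent. A move in game $i$ changes only $V_i$ and does not increase it in expectation. Hence $\prod_iV_i$ is a supermartingale. It starts at the product of the values, and at the end it is at least the conditional expectation of the product of the payoffs.
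\end{proof}

\section{The Compiler and Its Security}

\subsection{Hard Codes}

\begin{definition}[Hard code]
A \emph{$(\delta,\Lambda)$-code} is a pair of deterministic oracle algorithms that satisfy $\Dec(\Enc(x))=x$ for every oracle and every $x\in\{0,1\}^b$. Both use $O(1)$ rounds and $O(b)$ bits of cache, and codewords have a fixed length of at most $(1+\delta)b$. For every $x$, over a random oracle:
\begin{enumerate}
\item encoding $x$ has expected query cost at most $\Lambda b$, and decoding $\Enc(x)$ has expected query cost at most $\delta b$;
\item an algorithm that knows $x$ and spends less than $2b$ on queries outputs $\Enc(x)$ with probability at most $2^{-(1-\delta)b}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:codes}
For all $\delta,\mu>0$ there is $\Lambda$ such that $(\delta,\Lambda)$-codes exist for all sufficiently large multiples $b$ of some constant. If $\mu\le\mu_0(\delta)$, one can take $\Lambda=2+\delta$. All constants depend only on $\delta$ and $\mu$.
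\end{proposition}

We prove this in Section~\ref{sec:codes}.

\subsection{The Controller}

Let $(s,i)$ denote the record created by request $i$ of session $s$. Its \emph{codeword} $c_{s,i}$ is the encoding of the written value under the oracle $O_{s,i}:=H(\sigma,0,s,i,\cdot)$.

On a write, the controller computes the codeword and stores it. On a read, it fetches the codeword, decodes it, and hands the value to the job. If request $j$ concerns record $(s,i)$, the controller also makes the \emph{chain query}
\[
h_{s,j}:=H(\sigma,1,s,j,h_{s,j-1},c_{s,i})\in\{0,1\}^\lambda,\qquad h_{s,0}:=0 .
\]
A miner \emph{draws ticket $(s,j)$} when it first makes this exact query. A write has weight $2$. A read with gap $g$, at distance $A$ from its write, has weight
\[
\min\{1,g/K\}+\min\{1,A/K\}-\min\{1,(A-g)/K\}.
\]
Every weight is at most $2$. By telescoping, the weights of a trace add up to $2n_w+F$, and the same holds for each prefix.

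To compute weights, the controller stores with each codeword the positions of its write and of its latest access. Between requests it keeps $(s,j,h_{s,j})$ in memory.

A ticket of weight $u$ \emph{wins} if $h_{s,j}$ is below $u$ times a difficulty threshold. The proof is $(s,j,h_{s,j})$, and the verifier recomputes it. The answer to a newly drawn ticket is uniform, so expected wins are proportional to expected weight, up to rounding.

\subsection{The Main Theorem}

\begin{theorem}[Efficiency and security]\label{thm:main}
For all $\varepsilon\in(0,1/2)$ and $\mu>0$ there are constants $\Lambda,\kappa>0$ with the following property. For all sufficiently large $\lambda$ there are a block length $b=O(\lambda)$ and a code such that, for every rent $\rho$:
\begin{enumerate}
\item \textbf{Efficiency.} Suppose a job uses at most $m$ bits of cache, where $b\le m\le\kappa b/\rho$. Under the controller it produces the same output, draws weight $2n_w+F$, and has
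\[
\Dup\le(1+\varepsilon)(C+bn)+\Lambda b\,n_w .
\]
\item \textbf{Security.} For every miner, except with probability $2^{-\lambda/2}$,
\[
\text{cost paid}\;\ge\;(1-\varepsilon)\,b\cdot(\text{weight drawn}).
\]
\end{enumerate}
If $\mu\le\mu_0(\varepsilon)$, one can take $\Lambda=2+\varepsilon$.
\end{theorem}

\paragraph{Proof overview.}
Cut the miner's execution into windows of $K$ rounds. A window can be replayed from its initial cache and the bits it reads. If it uses many old codewords without encoding them again, those bits must be about as long as the codewords. This charges the reads. To charge the writes we replay windows in \emph{reverse} order, so that each codeword appears before the queries that created it. Each argument uses the cache at the window boundaries once. For a random placement of the boundaries, the rent pays for both uses.

\medskip
Fix $\delta$ to be a sufficiently small constant multiple of $\varepsilon$. Take a $(\delta,\Lambda)$-code with $b=O(\lambda)$ and $b\ge7\lambda/\delta$.

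Except with probability $T2^{-\lambda}$, no first-stage query begins with $\sigma$. Assume this, and condition on $\sigma$, the miner's coins, and all values of $H$ that do not have prefix $\sigma$. The miner is now deterministic, the catalog is fixed, and $H(\sigma,\cdot)$ is uniform. We number queries in order, breaking ties within a round in a fixed way.

\begin{lemma}[Chains are sequential]\label{lem:order}
Except with probability $T2^{-\lambda}$, whenever a ticket $(s,j)$ with $j\ge2$ is drawn, ticket $(s,j-1)$ was drawn in an earlier round.
\end{lemma}

\begin{proof}
Let $E_{a,s,j}$ be the event that query number $a$ begins with $(\sigma,1,s,j)$ and that ticket $(s,j-1)$ was not drawn in an earlier round. The query defining $h_{s,j-1}$ does not depend on its own answer. Condition on all of $H$ except that answer. This determines whether $E_{a,s,j}$ holds and, if it does, the content of query $a$. So query $a$ contains the right $h_{s,j-1}$ with conditional probability $2^{-\lambda}$. For fixed $a$ the events $E_{a,s,j}$ are disjoint. Summing over $a$ gives the bound.
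\end{proof}

Say that an algorithm \emph{recalls} record $(s,i)$ if it makes a query with prefix $(\sigma,1)$ and last field $c_{s,i}$ at a time when it has spent less than $2b$ on $O_{s,i}$. Put $\beta:=(1-\delta)b-3\lambda-1$.

\begin{lemma}[Codewords cannot be compressed]\label{lem:compress}
Let $\mathcal P$ be a deterministic oracle algorithm that takes a string $z$ and makes at most $2^\lambda$ queries. Except with probability $2^{1-\lambda}$, for every $z$ the number $k$ of records recalled by $\mathcal P(z)$ satisfies $\beta k\le|z|+\lambda$.
\end{lemma}

\begin{proof}
Fix $z$, a set of $k\ge1$ records, and a query number for each record. Condition on everything except the oracles of these records. Their plaintexts are fixed by the catalog. By hardness and Lemma~\ref{lem:product}, all of them are recalled at the given queries with probability at most $2^{-(1-\delta)bk}$.

There are at most $2^{3\lambda k}$ choices of records and query numbers, and at most $2^{\beta k-\lambda+1}$ strings with $|z|<\beta k-\lambda$. The failure probability is therefore at most $\sum_{k\ge1}2^{1-\lambda-k}=2^{1-\lambda}$.
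\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Efficiency.} The job receives the same values as it would without the controller. Each request moves one codeword and $O(\lambda)$ other bits, makes one chain query, and performs one encoding or decoding. Apart from encoding and rent, its expected cost is $(1+O(\delta))b$. Each request adds $O(1)$ rounds with $O(m)$ bits of cache, and for small enough $\kappa$ the rent for these is at most $\delta b$. Encoding adds $\Lambda b$ for each write.

\medskip
\emph{Security.} We assume the conclusion of Lemma~\ref{lem:order}, and that of Lemma~\ref{lem:compress} for three algorithms: the miner itself and the two replay algorithms described below. The total failure probability is at most $(2T+6)2^{-\lambda}\le2^{-\lambda/2}$. The tickets drawn in each session then form a prefix of its trace.

Fix an offset $o$ modulo $K$, and start a new window at every round congruent to $o$. Let $m_t$ be the cache length at the start of window $t$, and let $\Sigma$ be the sum of $m_t$ over all windows but the first. The \emph{snapshot} of window $t$ consists of its initial cache and four numbers: its first round, its last round, $m_t$, and the number of earlier writes. It has $m_t+\lambda$ bits.

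A \emph{visit} is a pair consisting of a record and a window, such that the window contains a ticket on that record and is later than the window of the record's write ticket. The visit is \emph{cheap} if less than $2b$ is spent on the record's oracle in that window. A record is \emph{stored} if it has a visit and less than $2b$ is spent on its oracle in all windows after that of its write ticket taken together.

Let $N_w$ count write tickets, $V$ visits, and $V_c$ cheap visits. Let $Y$ count records with a visit, and $Y_s$ stored records. Put $\beta':=\beta-3\lambda\ge(1-2\delta)b$.

\medskip\noindent\textbf{Step 1: Queries.}
Apply Lemma~\ref{lem:compress} to the miner, with $z$ empty. Since $\beta>\lambda$, it recalls nothing. So it spends at least $2b$ on a record's oracle before drawing that record's write ticket.

Now take a record that has a visit and is not stored, and suppose $f$ of its visits are not cheap. After the window of its write ticket, the amount spent on its oracle is at least $2b\max\{1,f\}\ge b(f+1)$. Summing over records,
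\begin{equation}\label{eq:q}
\text{query cost}\;\ge\;b\,\bigl(2N_w+(V-V_c)+(Y-Y_s)\bigr).
\end{equation}

\noindent\textbf{Step 2: Reads.}
The first replay algorithm parses $z$ as a snapshot followed by a string. It simulates the miner through that window, ignores writes, and answers reads from the string.

Suppose window $t$ has $k\ge1$ cheap visits and reads $r_t$ bits. Given the true snapshot and those bits, the replay recalls $k$ records. Thus $\beta k\le m_t+r_t+2\lambda$, and so $\beta'k\le m_t+r_t$. The first window has no visits, so
\begin{equation}\label{eq:r}
\text{read cost}+\Sigma\;\ge\;\beta'V_c .
\end{equation}

\noindent\textbf{Step 3: Writes.}
The second replay algorithm parses $z$ as a $\lambda$-bit count, that many snapshots, and a list of writes. For each snapshot in turn, it rebuilds the memory from the initial memory and the appropriate prefix of the list, and then simulates that window.

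Suppose $Y_s\ge1$, and choose one visit for each stored record. Give the algorithm the snapshots of the distinct chosen windows, latest first, and the list of all the miner's writes. The length of this list, with addresses and lengths, equals the write cost.

When the replay finishes the window chosen for a stored record, it has simulated only windows later than that of the record's write ticket, each at most once. It has therefore recalled the record. Thus $\beta Y_s\le\Sigma+\lambda Y_s+\text{write cost}+2\lambda$, and so
\begin{equation}\label{eq:w}
\text{write cost}+\Sigma\;\ge\;\beta'Y_s .
\end{equation}

\noindent\textbf{Step 4: Rent.}
Adding \eqref{eq:q}--\eqref{eq:w} gives, for every offset,
\[
\text{query cost}+\text{transfer cost}+2\Sigma\;\ge\;\beta'(2N_w+V+Y).
\]
Now average over the offset. Each round after the first starts a window for exactly one offset, so the average of $2\Sigma$ is at most $2\cdot\text{rent}/(\rho K)=\text{rent}$.

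Two tickets at distance $g$ in a trace are drawn at least $g$ rounds apart. They therefore fall in different windows for at least a fraction $\min\{1,g/K\}$ of the offsets. A record has one visit for each pair of its consecutive tickets that fall in different windows. It has some visit exactly when its first and last tickets fall in different windows. Hence the average of $V+Y$ is at least the total certified traffic of the drawn prefixes, and the average of $2N_w+V+Y$ is at least the weight drawn. Since $\beta'\ge(1-\varepsilon)b$, the theorem follows.
\end{proof}

\section{Constructing Hard Codes}\label{sec:codes}

We now prove Proposition~\ref{prop:codes}, with one construction for each of its two claims.

\subsection{Any Price of Hashing}

Split $x$ into $N=b/\ell$ symbols of $\ell$ bits, where $\ell$ is a large constant, and truncate oracle answers to $\ell$ bits. Encode symbol $x_i$ by the least $y<\ell2^\ell$ with $O(i,y)=x_i$. If there is no such $y$, write a flag followed by $x_i$.

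Each symbol takes $\ell+\lceil\log_2\ell\rceil+1$ bits. It needs at most one query to decode, and at most $2^\ell$ expected queries to encode. The symbols are processed in parallel. For large $\ell$, the length and cost conditions hold with $\Lambda=\mu2^\ell/\ell$.

With $a$ queries for one symbol, a player finds or blindly guesses a preimage with probability at most $(a+1)2^{-\ell}$. The flag is correct with probability at most $\exp(-\ell)\le2^{-\ell}$. So the player succeeds with probability at most $(a+2)2^{-\ell}$.

An algorithm spending less than $2b$ makes at most $\nu N$ queries, where $\nu=\lceil2\ell/\mu\rceil$. There are at most $\binom{\nu N+N}{N}\le(3(\nu+1))^N$ ways to allocate these among the symbols. By Lemma~\ref{lem:product} and the AM--GM inequality, the algorithm succeeds with a given allocation with probability at most $((\nu+2)2^{-\ell})^N$. Its total success probability is at most $(3(\nu+2)^22^{-\ell})^N$. For large $\ell$ this is at most $2^{-(1-\delta)b}$, which proves the first claim.

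\subsection{Gadgets That Are Cheaper to Decode Than to Encode}

The code above needs a large $\Lambda$, because each bit of a hint halves a search. To reach $\Lambda\approx2$ we stack many layers of encoding, so that a short hint cannot help with most of them. This requires layers that do not lengthen their input.

A \emph{gadget} is a permutation $\Enc$ of $\{0,1\}^d$ that depends on a finite table of independent uniform bits, together with a decoder. Take both the table and the input $y$ to be uniform. Let $q$ be the expected number of table queries that the decoder makes on $\Enc(y)$. Let $q^*$ be the least expected number of queries made by an algorithm that is given $y$ and always outputs $\Enc(y)$. Write $G^N$ for $N$ independent copies of a gadget $G$, placed side by side.

\begin{lemma}\label{lem:rep}
For every gadget with $q^*>0$ and every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all $N$. An algorithm that is given a uniform input and makes fewer than $(1-\delta)Nq^*$ queries computes its encoding under $G^N$ with probability at most $2^{-cN}$.
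\end{lemma}

\begin{proof}
For one copy, let a correct guess after $a$ queries pay $\exp(-\tau a)$, and let a wrong guess pay $0$. There are finitely many deterministic strategies that do not repeat queries. One that ever errs has expected payoff bounded away from $1$, uniformly in $\tau$. One that never errs has expected payoff at most $1-\tau q^*+O(\tau^2)$.

So for a small $\tau>0$, the value is at most $\exp(-\tau(1-\delta/2)q^*)$. By Lemma~\ref{lem:product} and Markov's inequality, the probability in question is at most $\exp(-\tau\delta Nq^*/2)$.
\end{proof}

The next lemma uses a familiar partition of the cube that does not come from a decision tree. Amplifying such examples by recursion is a known technique \cite{Savicky,KRS}. We prove the form that we need.

\begin{lemma}\label{lem:gap}
There are gadgets with $q^*/q$ arbitrarily large.
\end{lemma}

\begin{proof}
Adding one table bit to a one-bit input gives $q=q^*=1$. It suffices to show that the ratio of any gadget $G$ can be multiplied by $1.1$. Partition $\{0,1\}^3$ into five cells:
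\[
000,\qquad111,\qquad01{*},\qquad{*}01,\qquad1{*}0 .
\]

\emph{Construction.} Take three independent copies $\Enc_1,\Enc_2,\Enc_3$ of $G^N$, and three new tables $Z_1,Z_2,Z_3$ indexed by $\{0,1\}^{Nd}$. The input consists of strings $y_1,y_2,y_3$ and bits $u_1,u_2,u_3$. Define
\[
c_i=\Enc_i(y_i),\qquad z_i=u_i\oplus Z_i(c_i).
\]
Part $i$ of the output is $(y_i,u_i)$ if coordinate $i$ is starred in the cell of $z$, and $(c_i,z_i)$ otherwise.

The three output bits lie in the same cell as $z$. The decoder thus learns which parts were encoded, and inverts those. Since $z$ is uniform and independent of the $y_i$ and the inner tables, each part is encoded with probability $3/4$. Decoding takes $\frac94(Nq+1)$ expected queries.

\emph{Lower bound.} Consider an encoder that never errs. Say it \emph{opens} part $i$ if it queries $Z_i(c_i)$. Fix everything except these three entries. The encoder becomes a decision tree that determines the cell of the uniform string $z$. Such a tree reads at least two coordinates. Whichever two it reads first, at most one value of the second determines the cell. So the encoder opens at least $5/2$ parts in expectation.

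Let $Q=0.995Nq^*$. Suppose the encoder opens part $i$ while making fewer than $Q$ queries to the tables of that part. We can then guess $c_i$ by simulating everything outside $\Enc_i$, stopping at a random one of the first $\lceil Q\rceil$ queries to part $i$, and outputting its address. By Lemma~\ref{lem:rep}, this event has probability at most $\lceil Q\rceil2^{-cN}=o(1)$.

The encoder therefore makes at least $(5/2-o(1))Q$ expected queries. Since $0.995\cdot\frac52\cdot\frac49>1.1$, a large $N$ suffices.
\end{proof}

\subsection{Encoding at the Price of Two Transfers}

We construct a length-preserving $(O(\delta),2+O(\delta))$-code. Rescaling $\delta$ then gives the second claim of Proposition~\ref{prop:codes}.

Fix a gadget $G$ on $d$ bits with $q\le\delta q^*$, and let $c$ be given by Lemma~\ref{lem:rep}. Put
\[
k=\lceil2/\delta\rceil,\qquad t=\Bigl\lceil\frac{2kd}{(1-\delta)^2\mu q^*}\Bigr\rceil,\qquad m=\lfloor\delta t/k\rfloor .
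\]
Choose $\mu_0$ so that $\mu\le\mu_0$ implies $t\ge1/\delta$ and $cm\ge kd$. For large $N$, put $v=dN$, $b=kv$ and $Q=(1-\delta)Nq^*$.

For a $v$-bit \emph{slice} $x$, let $E(x)$ be the encoding under $G^N$ of $x\oplus r$, where the mask $r$ is one more oracle answer. For every fixed $x$, the value $E(x)$ is uniform. Moreover, fewer than $Q$ queries suffice to compute it with probability at most $2^{-cN}$, even if $r$ is given for free.

\paragraph{The code.}
Split the input into slices $x_1,\dots,x_k$. For each \emph{layer} $i=1,\dots,t$, set
\[
L_i=(i,x_{i+1},\dots,x_{i+k-1}),\qquad x_{i+k}=E^{O(L_i,\cdot)}(x_i).
\]
The codeword is $(x_{t+1},\dots,x_{t+k})$. The decoder undoes the layers in reverse order, and knows each \emph{label} $L_i$ when it needs it. Note that $L_i$ and $x_i$ depend only on layers before $i$.

Using the optimal encoder for $G$, encoding has expected cost $\mu t(Nq^*+1)\le(2+O(\delta))b$. Decoding has expected cost $\mu t(Nq+1)=O(\delta)b$. The $N$ copies run in parallel, so both take $O(1)$ rounds and $O(b)$ bits of cache.

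\paragraph{Hardness.}
Consider a deterministic algorithm that spends less than $2b$. It makes fewer than $2b/\mu\le(1-\delta)tQ$ queries. Treat its output as one last query, whose label consists of $t+1$ and the last $k-1$ output slices. There are then at most $T_0=O(N)$ queries. A query \emph{hits} layer $i\le t+1$ if its label is $L_i$. A correct output hits layer $t+1$.

\medskip\noindent\textbf{Step 1: The algorithm cannot jump ahead.}
A \emph{jump} is a hit on a layer $j\ge k$ made before any of the layers $j-k+1,\dots,j-1$ has been hit. The slices in $L_j$ are exactly the outputs of these $k-1$ layers.

Fix $j$ and a query number $a$. For $j-k\le i\le j-1$, let $A_i$ be the following event: for every layer from $j-k+1$ to $i$, that layer is not hit before query $a$, and its output appears in query $a$ in the position it occupies in $L_j$.

Take $i>j-k$ and condition on the whole oracle except $O(L_i,\cdot)$. This determines whether layer $i$ is hit before query $a$. If it is not, it also determines query $a$ and whether $A_{i-1}$ holds, while $x_{i+k}$ remains uniform. Hence $\Pr[A_i]\le2^{-v}\Pr[A_{i-1}]$. Summing over $j$ and $a$, a jump has probability at most $(t+1)T_02^{-(k-1)v}$.

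\medskip\noindent\textbf{Step 2: It cannot pass many layers cheaply.}
Suppose the output is correct and there is no jump. Then the highest layer hit so far rises from $0$ to $t+1$ in steps of at most $k-1$. More than $\delta t$ of the layers $1,\dots,t$ are hit fewer than $Q$ times. Among them we can choose $i_1<\dots<i_m$ that are congruent modulo $k$.

Fix any such sequence; there are at most $2^t$ of them. Let $\tau_a$ be the first query that hits a layer strictly between $i_a$ and $i_a+k$. Its label contains $x_{i_a+k}$. Let $B_a$ be the event that, for every $a'\le a$:
\begin{itemize}
\item[(i)] $\tau_{a'}$ exists, and layer $i_{a'}$ is hit fewer than $Q$ times before it;
\item[(ii)] layer $i_{a'}$ is not hit until after $\tau_1,\dots,\tau_{a'-1}$.
\end{itemize}
For the sequence chosen above, $B_m$ holds. Indeed, $\tau_a$ is then the first hit above $i_a$, and $i_{a+1}\ge i_a+k$.

Condition on the whole oracle except $O(L_{i_a},\cdot)$. This fixes $x_{i_a}$, the labels up to $L_{i_a}$, and the execution up to the first hit on layer $i_a$. It therefore determines whether $B_{a-1}$ and condition (ii) for $a$ both hold.

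Condition (i) for $a$ requires the algorithm to write $E(x_{i_a})$ as one of the at most $kT_0$ slices in its queries, after fewer than $Q$ queries to $O(L_{i_a},\cdot)$. This has conditional probability at most $kT_02^{-cN}$. Hence $\Pr[B_m]\le(kT_02^{-cN})^m$.

\medskip
Altogether, the algorithm succeeds with probability at most
\[
(t+1)T_0\,2^{-(k-1)v}+2^t(kT_0)^m2^{-cmN}\;\le\;N^{O(1)}\,2^{-(1-\delta/2)b},
\]
where we used $k\ge2/\delta$ and $cmN\ge b$. For large $N$ this is at most $2^{-(1-\delta)b}$. This completes the proof of Proposition~\ref{prop:codes}.\qed

\section{Overheads and Equilibria}

\subsection{The Overheads of the Compiler}

Fix the parameters of Theorem~\ref{thm:main}. Call a job \emph{$\varepsilon$-memory-bound} if it meets the cache condition of that theorem, $C\le\varepsilon bn$, and $F\ge(1-\varepsilon)n$. In this section $O(\cdot)$ hides absolute constants.

\begin{corollary}\label{cor:overheads}
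\begin{enumerate}
\item For any $\mu$, an $\varepsilon$-memory-bound job with $w\le\varepsilon/\Lambda$ has $\alpha,\gamma\le1+O(\varepsilon)$.
\item If $\mu\le\mu_0(\varepsilon)$, every $\varepsilon$-memory-bound job has
\[
\alpha\le1+2w+O(\varepsilon),\qquad\gamma\le1+O(\varepsilon),\qquad\Delta\ge\tfrac12-O(\varepsilon).
\]
\item If $\mu\le\mu_0(\varepsilon)$, every job that meets the cache condition has
\[
\Delta\ge\frac{bF}{C+bn+2bn_w}-O(\varepsilon).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The exceptional event in Theorem~\ref{thm:main} contributes at most $2T2^{-\lambda/2}$ to a miner's expected weight. So $\eta^*\le(1+3\varepsilon)/b$ for large $\lambda$. For an $\varepsilon$-memory-bound job this gives
\[
\alpha\le1+\varepsilon+\Lambda w,\qquad
\gamma\le(1+3\varepsilon)\,\frac{(1+\varepsilon)^2+\Lambda w}{1-\varepsilon+2w}.
\]
Part 1 follows. For part 2, take $\Lambda=2+\varepsilon$, and note that $F\le2n_r$ forces $w\le(1+\varepsilon)/2$.

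For part 3, put $X=C+bn+2bn_w$, so that $\Dup\le(1+\varepsilon)X$. Up to $O(\varepsilon)$, we have $1/\alpha\ge(C+bn)/X$ and $1/\gamma\ge b(2n_w+F)/X$. These add up to $1+bF/X$.
\end{proof}

\paragraph{Inference.}
Consider a job that writes $N\ge K$ blocks of weights and then scans them $L$ times in the same order. Every gap is $N$, so $F=n$ and $w=1/(L+1)$. If its cache is small and the scans dominate its cost, part 1 applies once $L\ge\Lambda/\varepsilon$.

\paragraph{Short gaps.}
The condition on gaps is close to one that cost minimization imposes anyway. If a job makes one request per round, a read with gap below $K/2$ costs more than keeping the block in cache would have. Suppose a job makes no such reads, and reads everything it writes. Then $F\ge n/2$ and $n_w\le n/2$. If also $C\le\varepsilon bn$, part 3 gives $\Delta\ge1/4-O(\varepsilon)$.

\subsection{Reaching Duplexia}

We recall two results of Pass \cite{Pass}. Let $e$ be the dollar cost of a unit of compute, and suppose that demand for the useful good is positive at price $e$. Let $PR$ be the dollar value of the block reward, and let $\theta$ be its ratio to spending on the useful good.

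First, suppose $\gamma>1$ and $\alpha-1<\theta<1/(\gamma-1)$. Then there is a unique non-degenerate competitive equilibrium with ratio $\theta$. It is \emph{pure Duplexia}: all compute is duplex, and the useful good sells at $p=\alpha e/(1+\theta)$. Second, in every non-degenerate equilibrium, acquiring half the hash rate at equilibrium prices, without redeeming rewards, costs $PR/2$.

\begin{corollary}\label{cor:eq}
Fix $\theta>0$. Suppose the cheapest way to produce the useful good is a committed $\varepsilon$-memory-bound job, where $\varepsilon$ is sufficiently small.
\begin{enumerate}
\item If $w\le\varepsilon/\Lambda$, the equilibrium is pure Duplexia with $p\le(1+O(\varepsilon))\,e/(1+\theta)$. An attack costs $PR/2$, and the compute that yields no useful output costs $O(\varepsilon(1+1/\theta))\cdot PR$.
\item If $\mu\le\mu_0(\varepsilon)$, the equilibrium is pure Duplexia whenever $\theta>2w+O(\varepsilon)$. In particular, for $\theta>1$ this holds whatever the job's mix of reads and writes.
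\end{enumerate}
\end{corollary}

\begin{proof}
If $\gamma=1$, add an arbitrarily small cost to the controller so that $\gamma>1$. In both cases Corollary~\ref{cor:overheads} places $\theta$ between Pass's two thresholds. By zero profit, total spending on compute equals total revenue, which is $PR(1+1/\theta)$. A fraction $1-1/\alpha$ of this spending yields no useful output, and in the first case that fraction is $O(\varepsilon)$.
\end{proof}

In Bitcoin the corresponding waste is all of $PR$. The corollary does not remove the deadweight loss of the subsidy \cite{Pass}, and total energy use can still rise \cite{HS}.

\section{Jobs Chosen After the Seed}

Commitment was used in Lemma~\ref{lem:compress}, where plaintexts had to be independent of the encoding oracles. Without it, a miner could use the codewords of one session as the data of another, and serve both sessions with one read. Stacking encodings in this way is a known attack on proofs of replication, called SealStack. The obstruction applies to every scheme.

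\begin{proposition}\label{prop:self}
Consider any PoUW scheme that accepts jobs chosen after the seed. Suppose it accepts a job that is itself a miner for the current seed and earns weight at least $(1-\delta)\eta^*$ per unit cost. Suppose also that this job's tickets are distinct from those of the session in which it is run. Then $\Delta\le\delta/\alpha$ for this job.
\end{proposition}

\begin{proof}
Running the job under the scheme is a mining strategy of cost $\Dup$. It earns the scheme's weight $U$ together with the job's own weight. Hence $U+(1-\delta)\eta^*\,\Solo\le\eta^*\,\Dup$. Dividing by the right-hand side gives $1/\gamma+(1-\delta)/\alpha\le1$.
\end{proof}

A scheme with $\Delta$ bounded away from zero must therefore keep its own best miners out of its class of jobs. It can do so by accepting only one special task, as in \cite{KW}. By Theorem~\ref{thm:main}, in our model and with cheap enough hashing, it can instead accept every memory-bound job and ask that the job be named before the seed.

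\end{document}
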